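\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Hd}{\mathcal H^{d-1}}
\newcommand{\nG}{\nabla_\Gamma}
\DeclareMathOperator{\dv}{div}

\title{Dimension-Free Rellich Estimates and the Optimal Stability of Sobolev Boundary Losses on Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding tangential derivatives to the boundary penalty of a physics-informed neural network makes its loss control the $H^1$ error. We determine the best constant in this control, up to absolute factors, for every bounded convex domain in every dimension. The main step is a dimension-free form of the Rellich estimate of Ne\v{c}as and Jerison--Kenig. The boundary $L^2$ norm of the gradient of a harmonic function is equivalent, with absolute constants, to the norm of its tangential gradient plus one explicit two-point term carried by the medial axis. On $\ell_p$ balls, cubes and regular simplices the tangential gradient dominates this term uniformly in the dimension. We deduce elliptic and parabolic stability estimates with dimension-free constants. With averaged norms, the necessary and sufficient weight of the Sobolev penalty has order $1$ on the ball and order $\sqrt d$ on the $d$-dimensional cube.
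\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{RPK} solve a boundary value problem by minimizing a sampled residual together with a sampled boundary penalty. They need no mesh, which makes them attractive in high dimension. A small loss is informative only when a stability inequality turns it into an error bound. Zhou, Chen, Luo and Xiang \cite{ZCLX} gave an example in which the usual $L^2$ penalty fails to control the $H^1$ error. They restored this control by also penalizing tangential derivatives. Their method, Sobolev-Stable Boundary Enforcement (SSBE), performs well on cubes of dimension up to $50$.

Their analysis leaves open how much the loss guarantees when the dimension is large. Its constants come from a covering of the boundary by graph charts, and the cube needs at least $2^d$ of these: a chart containing a vertex must have its axis in the orthant of that vertex. We determine the true dependence on the dimension and the geometry for all convex domains.

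\paragraph{Problem Settings.}
Let $\Omega\subset\R^d$, $d\ge2$, be bounded, open and convex. Let $\Gamma$ be its boundary, $\nu$ the outer normal and $\nG$ the tangential gradient. We write $\|\cdot\|_\Omega$ and $\|\cdot\|_\Gamma$ for the $L^2$ norms of volume and surface measure, and $Eg$ for the harmonic extension of $g$. For Laplace's equation, the best constant with which the tangential penalty controls the error in the gradient is
\[
 \kappa(\Omega)=\sup_{g\in H^1(\Gamma),\ g\ne\mathrm{const}}
 \frac{\|\nabla Eg\|_\Omega^2}{\|\nG g\|_\Gamma^2}.
\]
Let $\lambda_1$ be the first Dirichlet eigenvalue of $\Omega$ and $d_\Gamma$ the path distance on $\Gamma$. Put
\[
 \ell=\lambda_1^{-1/2},\qquad
 \delta=\sup_{y\ne y'\in\Gamma}\frac{d_\Gamma(y,y')}{|y-y'|},\qquad
 \rho(x)=\operatorname{dist}(x,\R^d\setminus\Omega).
\]
The number $\delta\ge1$ is the distortion of $\Gamma$. Let $J$ be the set of $z\in\Omega$ with exactly two nearest boundary points $y_1,y_2$. We define the \emph{mirror terms}
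\begin{equation}\label{eq:M}
 \M_a(g)=\int_J\frac{|g(y_1)-g(y_2)|^2}{\rho(z)^a}\,
 \frac{|y_1-y_2|}{\rho(z)}\,d\Hd(z),\qquad a=1,2.
\end{equation}
Throughout, $C$ and the constants in $\asymp$ are \emph{absolute}. They depend neither on $\Omega$ nor on $d$.

The closest earlier results are the Rellich estimates for harmonic functions on Lipschitz domains \cite{Necas,JK,Ver}. They bound the normal derivative by the tangential gradient with the help of a vector field transversal to $\Gamma$. If $B(0,r)\subset\Omega\subset B(0,R)$, the field $x$ gives $\|\partial_\nu Eg\|_\Gamma\le2(R/r)\|\nG g\|_\Gamma$, and $\kappa\le R^2/((d-2)r)$ for $d\ge3$. The ratio $R/r$ is $\sqrt d$ for the cube and $d$ for the regular simplex. Other continuous fields meet the same obstruction, since at a vertex of the cube a vector whose $d$ normal components are at least $1$ has length at least $\sqrt d$. Finer comparisons are known under an upper curvature bound \cite{PS,GKLP} or a positive lower one \cite{WX}, and both hypotheses exclude polytopes. On rough domains, Mourgoglou and Tolsa \cite{MT} replace the tangential gradient by a Haj\l{}asz gradient, with constants that depend on the dimension. For PINNs, the choice of boundary norm is studied in \cite{MZ,BDPS,ZS,TFZZ,LMS}. We know of no earlier determination of its optimal weight in high dimension.

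Our proof borrows two tools. The identities in Lemma~\ref{lem:id} are polyhedral forms of the Rellich identity and of the weighted Reilly formula \cite{QX}, which Xia and Xiong \cite{XX} used with a weight built from $\rho$. Lemma~\ref{lem:point} adapts the heat semigroup argument of Ambrosio, Bru\`e and Trevisan \cite{ABT}. The identities control the gradient on the medial axis in all directions but one. The new step, Lemma~\ref{lem:flow}, recovers the missing direction by following the flow of the harmonic gradient itself. This flow preserves volume, so no covering argument or dimensional Jacobian is needed.

The results are the following.
\begin{itemize}
\item \textbf{A dimension-free Rellich equivalence.} On every bounded convex domain,
\[
 \|\nabla Eg\|_\Gamma^2\asymp\|\nG g\|_\Gamma^2+\M_2(g),
 \qquad\text{and}\qquad
 \|\nabla Eg\|_\Gamma\le C\delta\|\nG g\|_\Gamma .
\]
One always has $\delta\le\pi R/r$. For all $\ell_p$ balls, $1\le p\le\infty$, and all regular simplices, $\delta<9$.

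\item \textbf{The optimal stability constant.} On every bounded convex domain,
\[
 \kappa(\Omega)\asymp\ell+\sup_g\frac{\M_1(g)}{\|\nG g\|_\Gamma^2},
 \qquad \frac{\ell}{648}\le\kappa(\Omega)\le C\delta^2\ell .
\]
The powers of $\delta$ here and above are optimal in every dimension.

\item \textbf{Losses with dimension-free guarantees.} The SSBE loss with weights $\ell^2$ and $\ell$, completed by $\M_1$, controls the $H^1$ error with a constant that depends only on ellipticity and coefficient bounds. The mirror term can be dropped at the cost of a factor $\delta^2$. We also give a parabolic version and a finite-sample bound.
\end{itemize}

Section~\ref{sec:setup} contains preliminaries and Section~\ref{sec:fail} the lower bounds. The main theorems are stated and proved in Section~\ref{sec:main}. Sections~\ref{sec:stab} and~\ref{sec:apriori} apply them to PINN losses. The appendices prove the pointwise boundary inequality and the distortion bounds.

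\section{Mathematical Setup and Preliminaries}\label{sec:setup}

\subsection{Sobolev Functions on a Convex Boundary}

We use the intrinsic norm $\|g\|^2_{H^1(\Gamma)}=\|g\|_\Gamma^2+\|\nG g\|_\Gamma^2$. For $g\in H^1(\Gamma)$, the nontangential maximal functions of $Eg$ and $\nabla Eg$ lie in $L^2(\Gamma)$. Their nontangential limits exist almost everywhere, and they are $g$ and a field with tangential part $\nG g$ \cite{JK,Ver}. We use only this qualitative statement.

Call $g$ \emph{regular} if it is the restriction of a function harmonic near $\overline\Omega$. Place the origin in $\Omega$. The functions $g_r(y)=Eg(ry)$, $r<1$, are regular. Since radial approach is nontangential, as $r\uparrow1$ we have
\begin{equation}\label{eq:dense}
 g_r\to g\ \text{in }H^1(\Gamma),\qquad
 \nabla Eg_r\to\nabla Eg\ \text{in }L^2(\Gamma),\qquad
 Eg_r\to Eg\ \text{in }H^1(\Omega).
\end{equation}
We also fix open convex polytopes with $(1-\frac1n)\Omega\subset P_n\subset\Omega$. Then $\ell(P_n)\le\ell(\Omega)$. By the weak continuity of support measures \cite[Section 4.2]{Sch},
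\begin{equation}\label{eq:weak}
 \int_{\partial P_n}\Psi(y,\nu)\,dy\longrightarrow\int_\Gamma\Psi(y,\nu)\,dy
 \qquad\text{for every continuous }\Psi .
\end{equation}

The nearest-point projection onto $\overline\Omega$ is $1$-Lipschitz and maps $\R^d\setminus\Omega$ to $\Gamma$. Hence $d_\Gamma(y,y')$ is at most the length of any path from $y$ to $y'$ that avoids $\Omega$.

\begin{lemma}[Normals and path distance]\label{lem:angle}
If $y,y'\in\Gamma$ have outer normals $\nu,\nu'$ at an angle $\alpha<\pi$, then $d_\Gamma(y,y')\le|y-y'|/\cos(\alpha/2)$.
\end{lemma}
\begin{proof}
The boundary of the intersection of the two supporting half-spaces contains $y,y'$ and avoids $\Omega$. It is the graph of a $\tan(\alpha/2)$-Lipschitz function over $(\nu+\nu')^\perp$. Lift the segment joining the projections of $y$ and $y'$.
\end{proof}

\begin{lemma}[Pointwise boundary inequality]\label{lem:point}
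Let $\Omega$ be a convex polytope and let $g$ be smooth near $\overline\Omega$. There are Borel functions $h(y)$ and $k(y,t)$ with $0\le k(y,t)\le h(y)\le\infty$ such that
\begin{gather}
 |g(y)-g(y')|\le t\big(h(y)+k(y',t)\big)
 \quad\text{whenever }t>0\text{ and }d_\Gamma(y,y')\le t,\label{eq:point}\\
 \int_\Gamma h^2\,dy+\int_\Gamma\int_0^\infty k(y,t)^2\,\frac{dt}t\,dy\le C\|\nG g\|_\Gamma^2 .\label{eq:hk}
\end{gather}
\end{lemma}
The proof is in Appendix~\ref{app:point}.

\subsection{Normal Coordinates in a Polytope}

Let $\Omega$ be a convex polytope with facets $F_i$ and outer unit normals $\nu_i$. Let $\rho_i$ be the affine function with gradient $-\nu_i$ that vanishes on $F_i$, so that $\rho=\min_i\rho_i$ in $\Omega$. For $y$ in the relative interior of $F_i$, put
\begin{equation}\label{eq:tau}
 \tau(y)=\min_{j\ne i}\frac{\rho_j(y)}{1-\nu_i\cdot\nu_j},\qquad z(y)=y-\tau(y)\nu_i .
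\end{equation}
The \emph{cell} $\{x\in\Omega:\rho_i(x)<\rho_j(x)\text{ for all }j\ne i\}$ consists of the points $y-t\nu_i$ with $0<t<\tau(y)$. The cells cover $\Omega$ up to a null set. In these coordinates $\rho=t$, $\nabla\rho=-\nu$ and $dx=dt\,dy$.

Reflection in the hyperplane $\{\rho_i=\rho_j\}$ takes $\nu_i$ to $\nu_j$, so different $j$ give different hyperplanes. Hence the minimizing index $j$ in \eqref{eq:tau} is unique for almost every $y$. For such $y$ set
\[
 \nu^*=\nu_j,\qquad y^*=z+\tau\nu^*,\qquad \eta=\frac{\nu-\nu^*}{|\nu-\nu^*|},
 \qquad\text{so that}\quad \nu\cdot\eta=\tfrac12|\nu-\nu^*| .
\]
The points $y,y^*$ are the two nearest boundary points of $z$. The map $y\mapsto y^*$ is an involution and is piecewise a reflection. It therefore preserves surface measure. It leaves $z$ and $\tau$ unchanged, exchanges $\nu$ and $\nu^*$, and reverses $\eta$. On the graph $\{z(y):y\in F_i\}$ we have $dy=(\nu\cdot\eta)\,d\Hd$. Thus
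\begin{equation}\label{eq:Mpoly}
 \M_a(g)=\int_\Gamma\frac{|g(y)-g(y^*)|^2}{\tau(y)^a}\,dy
 \qquad\text{on a polytope.}
\end{equation}
For $\Phi\in C^2(\overline\Omega)$ and $0<s\le\infty$, integration by parts and then along the normal segments gives
\begin{equation}\label{eq:green}
 \int_\Omega\min(\rho,s)\,\Delta\Phi\,dx
 =\int_\Gamma\big[\Phi(y)-\Phi(y-\min(\tau,s)\nu)\big]\,dy .
\end{equation}

The next lemma is auxiliary. It combines Caccioppoli's identity with the level-set bound for subharmonic functions used by Raulot and Savo \cite{RS}.

\begin{lemma}[Boundary layer]\label{lem:layer}
If $\Omega$ is a convex polytope and $u$ is harmonic near $\overline\Omega$, then
\begin{equation}\label{eq:layer}
 \int_\Omega u^2\le2\int_{\{0<\rho<\ell\}}u^2\le2\ell\int_\Gamma u^2,
 \qquad \int_\Omega\rho^2u^2\le4\ell\int_\Omega\rho u^2 .
\end{equation}
On every bounded convex domain, and for every $g\in H^1(\Gamma)$,
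\begin{equation}\label{eq:L2}
 \|Eg\|_\Omega^2\le2\ell\|g\|_\Gamma^2 .
\end{equation}
\end{lemma}
\begin{proof}
If $\chi$ is Lipschitz and vanishes on $\Gamma$, then
\[
 \int\chi^2u^2\le\ell^2\int|\nabla(\chi u)|^2=\ell^2\int|\nabla\chi|^2u^2 .
\]
The choice $\chi=\min(\rho/\ell,1)$ gives the first inequality. By \eqref{eq:green} with $\Phi=u^2$, we have $\int_{\{\tau>s\}}u(y-s\nu)^2dy\le\int_\Gamma u^2$. Integration over $0<s<\ell$ gives the second. The choice $\chi=(\rho-\ell)_+$ gives $\int(\rho-\ell)_+^2u^2\le\ell\int\rho u^2$. The third inequality follows because $\rho^2\le2(\rho-\ell)_+^2+2\ell\rho$. Finally, \eqref{eq:L2} follows from \eqref{eq:weak} and \eqref{eq:dense}.
\end{proof}

\subsection{PDEs and Assumptions}

In the applications, $\mathcal Lv=-\dv(A\nabla v)+b\cdot\nabla v+b_0v$, and $\mathfrak a$ is the associated bilinear form.

\begin{assump}\label{ass}
The coefficients are measurable and satisfy $\|A\|_{\mathrm{op}},|b|,|b_0|\le\beta$. There is $\alpha>0$ with $\mathfrak a(\phi,\phi)\ge\alpha\|\nabla\phi\|_\Omega^2$ on $H^1_0(\Omega)$. For time-dependent coefficients these bounds are uniform in time. The domain is scaled so that $\ell\le1$.
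\end{assump}

\section{Failure of Fixed Boundary Weights in High Dimension}\label{sec:fail}

We first show that no convex domain admits a boundary weight of smaller order than $\ell$.

\begin{prop}[Universal lower bound]\label{prop:lower}
On every bounded convex domain there is a nonconstant Lipschitz function $g$ on $\Gamma$ with
\[
 \|\nabla Eg\|_\Omega^2\ge\frac{\ell}{648}\big(\|\nG g\|_\Gamma^2+\ell^{-2}\|g\|_\Gamma^2\big).
\]
\end{prop}
\begin{proof}
Let $B(0,r)$ be a largest inscribed ball and let $\varphi$ be the first Dirichlet eigenfunction, with $\|\varphi\|_\Omega=1$. The origin lies in the convex hull of the points where the ball touches $\Gamma$. After a rotation, we may therefore assume that $\Omega\subset\{x_d<r\}$ and $\int x_d\varphi^2\ge0$. Write $x=(x',x_d)$. Then
\[
 \int_\Omega\big[(1-x_d/r)\varphi^2+\ell^2|\nabla_{x'}\varphi|^2\big]\le2\int_\Omega\varphi^2 .
\]
By Fubini's theorem, the same inequality holds on some section $U\times\{t_0\}$ of $\Omega$ for which $\psi=\varphi(\cdot,t_0)$ is a nonzero element of $H^1_0(U)$. It follows that $|t_0|\le r$ and $\ell^2\|\nabla\psi\|^2<2\|\psi\|^2$. By approximation and rescaling, there is $f\in C_c^\infty(U/2)$ with $\int f^2=1$ and $\int|\nabla f|^2\le8\ell^{-2}$.

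For $x'\in U/2$, convexity gives $B((x',t_0/2),r/2)\subset\Omega$. The boundary point above the center of this ball lies at distance at most $3r/2$ from the center. Every outer normal at that point therefore has $\nu_d\ge1/3$. Let $g=f(x')$ on this upper graph over $U/2$, and $g=0$ on the rest of $\Gamma$. Then $\|g\|_\Gamma^2\le3$ and $\|\nG g\|_\Gamma^2\le24\ell^{-2}$. The divergence theorem and \eqref{eq:L2} give
\[
 1=\int_\Gamma g^2\nu_d\le2\|Eg\|_\Omega\|\nabla Eg\|_\Omega\le2\sqrt{6\ell}\,\|\nabla Eg\|_\Omega .
\]
Thus $\|\nabla Eg\|_\Omega^2\ge1/(24\ell)$, and $24\cdot27=648$.
\end{proof}

\paragraph{Example: the cube.}
A sampled loss estimates averages over $\Omega$ and $\Gamma$. In averaged norms the weight $\ell$ becomes
\[
 \Theta=\ell\,|\Gamma|/|\Omega| .
\]
Taking $g=1$ in \eqref{eq:L2} shows that $\Theta\ge1/2$. For Euclidean balls $\lambda_1\asymp d^2$ at radius $1$, so $\Theta\asymp1$. For $(-1,1)^d$ we have $\Theta=2\sqrt d/\pi$. By Proposition~\ref{prop:lower}, the cube carries harmonic errors whose averaged Dirichlet energy is $1$ and whose averaged $H^1(\Gamma)$ penalty is $O(d^{-1/2})$. A fixed boundary weight therefore cannot be stable uniformly in $d$.

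\paragraph{Example: flat boxes.}
Let $L\ge1$ and $\Omega=(-1,1)\times U$, where $U=(-L,L)\times(-L\sqrt d,L\sqrt d)^{d-2}$. Then $\ell\le1$, and $L\le\delta\le3L$ by Lemma~\ref{lem:dist}. The first Dirichlet eigenfunction $\psi$ of $U$ has eigenvalue $\omega^2\le5/L^2$. The harmonic function $w=\sinh(\omega x_1)\psi$ satisfies
\[
 \|\nG w\|_\Gamma^2=\omega^2\|w\|_\Gamma^2,\qquad
 \|\nabla w\|_\Omega^2=\omega\coth\omega\,\|w\|_\Gamma^2,\qquad
 \|\partial_\nu w\|_\Gamma\ge\omega\coth\omega\,\|w\|_\Gamma .
\]
Since $\omega\coth\omega\ge1$, we obtain
\begin{equation}\label{eq:flat}
 \|\partial_\nu w\|_\Gamma^2\ge\frac{\delta^2}{45}\|\nG w\|_\Gamma^2,
 \qquad \kappa(\Omega)\ge\frac{\delta^2\ell}{45}.
\end{equation}

\section{Dimension-Free Estimates for the Harmonic Extension}\label{sec:main}

\begin{theorem}[Rellich equivalence and extension theorem]\label{thm:main}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded convex domain and let $g\in H^1(\Gamma)$. The quantities $\M_a(g)$ do not depend on the representative of $g$. With an absolute constant $C$,
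\begin{align}
 \tfrac1{13}\big(\|\nG g\|_\Gamma^2+\M_2(g)\big)
 &\le\|\nabla Eg\|_\Gamma^2\le C\big(\|\nG g\|_\Gamma^2+\M_2(g)\big),\label{eq:mainA}\\
 \tfrac14\M_1(g)&\le\|\nabla Eg\|_\Omega^2\le C\big(\ell\|\nG g\|_\Gamma^2+\M_1(g)\big).\label{eq:mainB}
\end{align}
\end{theorem}

\begin{theorem}[Optimal constants]\label{thm:delta}
In the same setting,
\begin{gather}
 \|\nabla Eg\|_\Gamma\le C\delta\|\nG g\|_\Gamma,\label{eq:rellich}\\
 \kappa(\Omega)\asymp\ell+\sup_{g\ne\mathrm{const}}\frac{\M_1(g)}{\|\nG g\|_\Gamma^2},
 \qquad\frac\ell{648}\le\kappa(\Omega)\le C\delta^2\ell .\label{eq:kappa}
\end{gather}
The powers of $\delta$ cannot be lowered in any dimension.
\end{theorem}

In Sections~\ref{sec:id} and~\ref{sec:flow}, $\Omega$ is a polytope and $w$ is harmonic near $\overline\Omega$. We write
\[
 V=\nabla w,\qquad T=\|\nG w\|_\Gamma,\qquad D=\int_\Omega\rho|\nabla^2w|^2,\qquad
 m(y)=\frac{w(y)-w(y^*)}{\tau(y)},
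\]
where $|\nabla^2w|$ is the Hilbert--Schmidt norm. In integrals over $\Gamma$, the symbol $z$ means $z(y)$. We put $V_\perp(y)=V(z)-(\eta\cdot V(z))\eta$.

\subsection{Identities on the Medial Axis}\label{sec:id}

\begin{lemma}\label{lem:id}
We have
\begin{equation}\label{eq:id}
 \|V\|_\Gamma^2=\int_\Gamma|V(z)|^2\,dy+2D,
 \qquad T^2=\|V_\perp\|_\Gamma^2+D .
\end{equation}
\end{lemma}
\begin{proof}
The first identity is \eqref{eq:green} with $s=\infty$ and $\Phi=|V|^2$, because $\Delta|V|^2=2|\nabla^2w|^2$.

In the cell of $F_i$,
\[
 \dv\big((\nu_i\cdot V)V\big)=\tfrac12\nu_i\cdot\nabla|V|^2=-\tfrac12\nabla\rho\cdot\nabla|V|^2 .
\]
The integral of the right side over $\Omega$ is $D$. The boundary of the cell consists of $F_i$ and the graph $\{z(y)\}$. On this graph the outer normal is $-\eta$ and the area element is $dy/(\nu\cdot\eta)$. Summing the divergence theorem over the cells gives
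\[
 D=\|\partial_\nu w\|_\Gamma^2-\int_\Gamma\frac{(\nu\cdot V(z))(\eta\cdot V(z))}{\nu\cdot\eta}\,dy .
\]
Average the last integrand over $y$ and $y^*$. Since $\nu-\nu^*=2(\nu\cdot\eta)\eta$, the average is $(\eta\cdot V(z))^2$. Hence $\|\partial_\nu w\|_\Gamma^2=\int_\Gamma(\eta\cdot V(z))^2dy+D$. Subtracting this from the first identity proves the second.
\end{proof}

For $x=y-t\nu$ with $0<t\le\tau(y)$, define
\[
 S(y)^2=\int_0^{\tau(y)}s|\nabla^2w(y-s\nu)|^2ds,\qquad
 e_0(x)=\frac1t\int_0^ts|\nabla^2w(y-s\nu)|\,ds .
\]
Then $\|S\|_\Gamma^2=D\le T^2$. Taylor's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:taylor}
 |w(y)-w(x)-t\,\nu\cdot V(x)|\le t\,e_0(x)\le tS(y).
\end{equation}
Also $e_0^2\le t^{-1}\int_0^ts^2|\nabla^2w|^2ds$, so Fubini's theorem yields
\begin{equation}\label{eq:e0}
 \int_\Omega e_0^2/\rho\le D\le T^2 .
\end{equation}
Apply \eqref{eq:taylor} with $t=\tau$ at $y$ and at $y^*$. This gives $|m-(\nu-\nu^*)\cdot V(z)|\le S(y)+S(y^*)$. Moreover, $\nu\cdot V(z)=\frac12(\nu-\nu^*)\cdot V(z)+\nu\cdot V_\perp$. Therefore
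\begin{equation}\label{eq:normal}
 |\nu\cdot V(z)|\le|m(y)|+S(y)+S(y^*)+|V_\perp(y)| .
\end{equation}
It remains to control $V$ where it is almost orthogonal to $\nu$.

\subsection{The Flow Argument}\label{sec:flow}

Let $h,k$ be given by Lemma~\ref{lem:point} for $g=w$, and fix $\epsilon=1/400$. Let $Z$ be the set of points $x=y-t\nu$ such that
\begin{equation}\label{eq:Z}
 0<t<\tau(y)/2,\qquad |\nu\cdot V(x)|+S(y)+h(y)<\epsilon|V(x)| .
\end{equation}

\begin{lemma}[Nearly tangential gradients]\label{lem:flow}
We have $\int_Z|V|^2/\rho\le CT^2$.
\end{lemma}
\begin{proof}
For $x=y-t\nu$ in a cell, put $e(x)=e_0(x)+4k(y,4t)$. Put $e=\infty$ on the remaining null set. By \eqref{eq:hk} and \eqref{eq:e0},
\begin{equation}\label{eq:F}
 F=\rho|\nabla^2w|^2+e^2/\rho\qquad\text{satisfies}\qquad\int_\Omega F\le CT^2 .
\end{equation}
Let $X_s$ be the local flow of $V$ in $\Omega$. Since $\dv V=0$, each $X_s$ is injective and preserves volume on the open set where it is defined.

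Fix $x=y-t\nu\in Z$, and set $q=|V(x)|>0$ and $\bar s=t/(8q)$. Let $s_*$ be the largest time in $[0,\bar s]$ such that
\begin{equation}\label{eq:stop}
 |V(X_sx)-V(x)|\le\epsilon q\qquad(0\le s\le s_*).
\end{equation}
While this condition holds,
\begin{equation}\label{eq:stay}
 |X_sx-x|\le t/4,\qquad 3t/4\le\rho(X_sx)\le5t/4 .
\end{equation}
In particular, the trajectory exists up to and slightly beyond $s_*$. We claim that
\begin{equation}\label{eq:claim}
 \int_0^{s_*}F(X_sx)\,ds\ge\epsilon^2q .
\end{equation}

\emph{Case 1: $s_*<\bar s$.} Equality holds in \eqref{eq:stop} at $s_*$. Hence $\epsilon q\le2q\int_0^{s_*}|\nabla^2w(X_sx)|\,ds$. By Cauchy--Schwarz and \eqref{eq:stay},
\[
 \int_0^{s_*}(\rho|\nabla^2w|^2)(X_sx)\,ds\ge\frac{3t}4\cdot\frac{\epsilon^2}{4\bar s}=\frac32\epsilon^2q .
\]

\emph{Case 2: $s_*=\bar s$.} Take $s\in[\bar s/2,\bar s]$ and $x'=X_sx$. We show that $e(x')\ge q/40$. We may assume that $x'=y'-t'\nu'$ lies in a cell. Let $\nu=\nu_i$ and $\nu'=\nu_j$.

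First we compare the two foot points. Since $2t<\tau(y)$,
\[
 2t=\rho(x-t\nu)\le\rho_j(x)+t\,\nu\cdot\nu'\le\tfrac32t+t\,\nu\cdot\nu',
\]
where the last step uses \eqref{eq:stay}. Thus $\nu\cdot\nu'\ge1/2$. Also $|y-y'|\le5t/2$, so Lemma~\ref{lem:angle} gives $d_\Gamma(y,y')\le3t\le4t'$. By \eqref{eq:point} and \eqref{eq:Z},
\begin{equation}\label{eq:up}
 w(y')-w(y)\le5\epsilon qt+4t'k(y',4t').
\end{equation}

Next we bound the same difference from below. The inequalities $\rho_i(x)\le\rho_j(x)$ and $\rho_j(x')\le\rho_i(x')$ imply $(\nu'-\nu)\cdot(x'-x)\ge0$. The mean velocity $\overline V=(x'-x)/s$ satisfies $|\overline V-V(x)|\le\epsilon q$. Hence
\[
 \nu'\cdot V(x')\ge\nu'\cdot\overline V-2\epsilon q\ge\nu\cdot\overline V-2\epsilon q\ge-4\epsilon q .
\]
Using \eqref{eq:taylor} at $x'$ and at $x$, and $\frac d{ds}w(X_sx)=|V(X_sx)|^2$, we get
\begin{align*}
 w(y')-w(x')&\ge-5\epsilon qt-t'e_0(x'),\\
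 w(x')-w(x)&\ge(1-\epsilon)^2qt/16,\\
 w(x)-w(y)&\ge-\epsilon qt .
\end{align*}
Add these inequalities and compare with \eqref{eq:up}. The result is
\[
 t'e(x')\ge\Big(\frac{(1-\epsilon)^2}{16}-11\epsilon\Big)qt\ge\frac{qt}{32}.
\]
Thus $e(x')\ge q/40$, and
\[
 \int_{\bar s/2}^{\bar s}(e^2/\rho)(X_sx)\,ds\ge\frac t{16q}\cdot\frac{q^2}{1600}\cdot\frac4{5t}=5\epsilon^2q .
\]
This proves \eqref{eq:claim}.

\emph{Integration over $Z$.} Let $\Lambda=|V|/\rho$. For $0\le s\le s_*$ we have $q/(2t)\le\Lambda(X_sx)\le2q/t$, and hence $s\Lambda(X_sx)\le1/4$. So \eqref{eq:claim} implies
\[
 \frac{|V(x)|^2}{\rho(x)}\le\frac2{\epsilon^2}\int
 \big(\Lambda F\,\mathbf 1_{\{s\Lambda\le1/4\}}\big)(X_sx)\,ds ,
\]
where the integral is over all $s>0$ for which $X_sx$ is defined. Integrate over $x\in Z$ and use the invariance of volume for each fixed $s$:
\[
 \int_Z\frac{|V|^2}\rho\le\frac2{\epsilon^2}\int_\Omega F\int_0^\infty\Lambda\,\mathbf 1_{\{s\Lambda\le1/4\}}\,ds\,dx
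 \le\frac1{2\epsilon^2}\int_\Omega F .
\]
Now apply \eqref{eq:F}.
\end{proof}

\begin{prop}[Polytopes]\label{prop:poly}
We have
\[
 \|V\|_\Gamma^2\le C\Big(T^2+\int_\Gamma m^2\Big),\qquad
 \|V\|_\Omega^2\le C\Big(\ell T^2+\int_\Gamma\tau m^2\Big).
\]
\end{prop}
\begin{proof}
Let $x=y-t\nu$ with $\tau/4<t<\tau/2$. Then $|V(x)-V(z)|\le S(y)\sqrt{\log4}$ by Cauchy--Schwarz. The definition of $Z$ gives
\[
 |V(z)|\le|V(x)|\mathbf 1_Z(x)+C\big(|\nu\cdot V(z)|+S(y)+h(y)\big).
\]
Average in $t$ with respect to $dt/t$, and use \eqref{eq:normal}. By Lemmas~\ref{lem:point}, \ref{lem:id} and~\ref{lem:flow}, there is a function $H$ on $\Gamma$ such that
\begin{equation}\label{eq:H}
 |V(z(y))|\le C|m(y)|+H(y)\quad\text{a.e.},\qquad \|H\|_\Gamma\le CT .
\end{equation}
Together with \eqref{eq:id}, this proves the first estimate.

For the second, apply \eqref{eq:layer} to the components of $V$. Then use Hardy's inequality $\int_0^\tau|f(t)-f(\tau)|^2dt\le4\int_0^\tau t^2|f'|^2dt$ on each normal segment. We obtain
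\[
 \|V\|_\Omega^2\le2\int_{\{0<\rho<\ell\}}|V|^2
 \le4\int_\Gamma\min(\tau,\ell)|V(z)|^2dy+16\int_\Omega\rho^2|\nabla^2w|^2 .
\]
By \eqref{eq:H}, the first term is at most $C\int_\Gamma\tau m^2+C\ell T^2$. By \eqref{eq:layer} for the entries of $\nabla^2w$, the last integral is at most $4\ell D\le4\ell T^2$.
\end{proof}

\subsection{General Convex Domains}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the medial axis.} The function $\rho$ is concave in $\Omega$. Hence $\nabla\rho\in BV_{\mathrm{loc}}(\Omega)$, and $\mu=-\Delta\rho$ is a nonnegative measure. The superdifferential of $\rho$ at $z$ is the convex hull of the unit vectors $(z-y)/\rho(z)$, where $y$ runs over the nearest boundary points. If there are three or more such points, it has dimension at least two. Such $z$ form an $\Hd$-null set \cite{AAC}, and therefore a $\mu$-null set \cite[Lemma 3.76]{AFP}.

For $z\in J$ let $\nu_i=(y_i-z)/\rho(z)$, $i=1,2$. The blow-ups of $\rho$ at $z$ converge to $\xi\mapsto-\max(\nu_1\cdot\xi,\nu_2\cdot\xi)$. By concavity their gradients converge almost everywhere. So $z$ is a jump point of $\nabla\rho$, with traces $-\nu_1,-\nu_2$ and normal $\eta=(\nu_1-\nu_2)/|\nu_1-\nu_2|$. In particular $J$ is rectifiable. On a rectifiable set, the derivative of a $BV$ function $u$ is $(u^+-u^-)\otimes\eta\,\Hd$ \cite[Theorems 3.77 and 3.78]{AFP}. Applied to $\nabla\rho$ and $\nabla\rho\otimes\nabla\rho$, this gives
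\begin{equation}\label{eq:jump}
 \mu=|\nu_1-\nu_2|\,\Hd,\qquad
 \dv(\nabla\rho\otimes\nabla\rho)=\tfrac12(\nu_1+\nu_2)\,\mu\qquad\text{on }J .
\end{equation}
Thus $\M_a(g)=\int_J|g(y_1)-g(y_2)|^2\rho^{-a}d\mu$.

\emph{Step 2: limits of polytopes.} Let $\rho^{(n)}=\operatorname{dist}(\cdot,\R^d\setminus P_n)$. Then $\rho^{(n)}\to\rho$ uniformly and $\nabla\rho^{(n)}\to\nabla\rho$ almost everywhere. Let $\gamma_n$ be the image of surface measure on $\partial P_n$ under $y\mapsto(z,\nu,\nu^*)$. Along a subsequence, $\gamma_n$ converges weakly to a measure $\gamma$ of mass $|\Gamma|$ on $\overline\Omega\times\mathbb S^{d-1}\times\mathbb S^{d-1}$. The points $z+\rho(z)\nu$ and $z+\rho(z)\nu^*$ lie in $\Gamma$ for $\gamma$-almost every triple.

Surface area is monotone and continuous on convex bodies. For small fixed $t>0$ and large $n$, it follows that
\begin{equation}\label{eq:tight}
 \big|\{y\in\partial P_n:\tau>t\}\big|=\big|\partial\{\rho^{(n)}>t\}\big|\ge\big|\partial\{\rho>2t\}\big| ,
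\end{equation}
and the right side tends to $|\Gamma|$ as $t\downarrow0$. Hence $z\in\Omega$ holds $\gamma$-almost everywhere.

For $\Phi\in C^1_c(\Omega)$, integrate along the normal segments of $P_n$ and pass to the limit:
\[
 \int\Phi(z)\,d\gamma=\int_\Omega\nabla\rho\cdot\nabla\Phi,\qquad
 \int\Phi(z)\,\nu\,d\gamma=-\int_\Omega(\nabla\rho\cdot\nabla\Phi)\nabla\rho .
\]
So the $z$-marginal of $\gamma$ is $\mu$. By \eqref{eq:jump}, the conditional mean of $\nu$ given $z\in J$ is $(\nu_1+\nu_2)/2$. Each of the two possible values of $\nu$ therefore has conditional probability $1/2$.

By \eqref{eq:weak}, the image of $\gamma$ under $z+\rho(z)\nu$ is surface measure on $\Gamma$. The formula $dx=dt\,dy$ on $P_n$ gives $\int\int_0^{\rho(z)}G(z+t\nu)\,dt\,d\gamma=\int_\Omega G$ for $G\in C(\overline\Omega)$. Consequently, for Borel $f\ge0$ and continuous $G\ge0$,
\begin{equation}\label{eq:push}
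 \int_J\sum_{i=1}^2f(y_i)\,d\mu\le2\int_\Gamma f,\qquad
 \int_J\sum_{i=1}^2\int_0^{\rho(z)}G(z+t\nu_i)\,dt\,d\mu\le2\int_\Omega G .
\end{equation}
The first inequality shows that $\M_a(g)$ is independent of the representative.

\emph{Step 3: upper bounds.} Let $g$ be regular, $w=Eg$ and $V=\nabla w$. The function
\[
 \mathsf m(z,\nu,\nu^*)=\int_0^1V\big(z+\rho(z)(s\nu+(1-s)\nu^*)\big)\cdot(\nu-\nu^*)\,ds
\]
is continuous. The quotient $m$ on $\partial P_n$ is given by the same formula with $\rho^{(n)}$ in place of $\rho$. Almost everywhere for $\gamma$, we have $\mathsf m=0$ if $z\notin J$, and $|\mathsf m|\le|g(y_1)-g(y_2)|/\rho$ if $z\in J$. Thus
\[
 \lim_n\int_{\partial P_n}\tau^{2-a}m^2\,dy=\int\rho^{2-a}\mathsf m^2\,d\gamma\le\M_a(g).
\]
Proposition~\ref{prop:poly} and \eqref{eq:weak} now give both upper bounds.

\emph{Step 4: lower bounds.} The first identity in \eqref{eq:id} passes to the limit as $\|V\|_\Gamma^2=\int|V|^2d\mu+2D$. For $z\in J$, let $S_i^2$ be the integral of $\rho|\nabla^2w|^2$ over the segment $[z,y_i]$. Taylor's formula gives
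\[
 |g(y_1)-g(y_2)|/\rho\le2|V(z)|+S_1+S_2 .
\]
By \eqref{eq:push}, $\M_2(g)\le12\int|V|^2d\mu+6D\le12\|V\|_\Gamma^2$. Since $\|\nG g\|_\Gamma\le\|V\|_\Gamma$, this proves the lower bound in \eqref{eq:mainA}. Similarly,
\[
 |g(y_1)-g(y_2)|^2/\rho\le2\sum_{i=1}^2\int_0^\rho|V(z+t\nu_i)|^2dt ,
\]
and \eqref{eq:push} gives $\M_1(g)\le4\|V\|_\Omega^2$.

\emph{Step 5: general data.} Use the approximation \eqref{eq:dense}. By Step 4, $\M_a(g_r-g_{r'})\to0$ as $r,r'\uparrow1$. Along a sequence, $g_{r'}\to g$ almost everywhere. The first inequality in \eqref{eq:push} and Fatou's lemma then give $\M_a(g_r-g)\to0$. Since $\M_a^{1/2}$ is a seminorm, all the inequalities pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
By \eqref{eq:dense}, we may take $g$ regular. Two points of $\partial P_n$ can be joined outside $P_n$ by moving radially to $\Gamma$, following $\Gamma$, and moving back. Hence
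\[
 d_{\partial P_n}(y,y')\le\delta|y-y'|+\theta_n,\qquad\theta_n=4\delta\operatorname{diam}(\Omega)/n .
\]
Where $\tau\ge\theta_n$, we have $d_{\partial P_n}(y,y^*)\le3\delta\tau$. There Lemma~\ref{lem:point} gives $|m(y)|\le3\delta(h(y)+h(y^*))$. On the rest of $\partial P_n$ we have $|m|\le2\sup_\Omega|V|$, and the area of this set tends to zero by \eqref{eq:tight}. Therefore
\[
 \limsup_n\int_{\partial P_n}m^2\le C\delta^2\|\nG g\|_\Gamma^2 ,
\]
and Proposition~\ref{prop:poly} yields \eqref{eq:rellich}.

Applying \eqref{eq:L2} to the components of $V$ gives $\kappa\le C\delta^2\ell$. The rest of \eqref{eq:kappa} follows from \eqref{eq:mainB} and Proposition~\ref{prop:lower}. The powers of $\delta$ are optimal by \eqref{eq:flat}.
\end{proof}

\begin{remark}
By \eqref{eq:rellich}, $\|\nabla Eg\|_\Omega^2=\int_\Gamma g\,\partial_\nu Eg\le C\delta\|g\|_\Gamma\|\nG g\|_\Gamma$. The min-max principle then bounds the $j$th Steklov eigenvalue of $\Omega$ by $C\delta$ times the square root of the $j$th eigenvalue of $-\Delta_\Gamma$. This holds for all $j$ and $d$, with no smoothness assumption.
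\end{remark}

\section{$H^1$-Stability for Elliptic and Parabolic Problems}\label{sec:stab}

Define the boundary loss
\[
 \mathcal R_\Gamma(\zeta)=\ell\|\zeta\|_{H^1(\Gamma)}^2+\M_1(\zeta).
\]
On a polytope, \eqref{eq:tau} and \eqref{eq:Mpoly} allow the mirror term to be sampled with one extra evaluation of $\zeta$ per boundary point. Theorems~\ref{thm:main} and~\ref{thm:delta} and inequality \eqref{eq:L2} give
\begin{equation}\label{eq:ext}
 \|E\zeta\|_{H^1(\Omega)}^2\le C\mathcal R_\Gamma(\zeta),\qquad
 \mathcal R_\Gamma(\zeta)\le C\ell\big(\|\zeta\|_\Gamma^2+\delta^2\|\nG\zeta\|_\Gamma^2\big).
\end{equation}

\begin{theorem}[Elliptic stability]\label{thm:ell}
Under Assumption~\ref{ass}, let $u\in H^1(\Omega)$ solve $\mathcal Lu=f$ with trace $g$. Let $v\in H^1(\Omega)$ satisfy $\mathcal Lv-f\in L^2(\Omega)$ and $v-g\in H^1(\Gamma)$. Then
\[
 \|v-u\|_{H^1(\Omega)}^2\le C_{\alpha,\beta}\big(\ell^2\|\mathcal Lv-f\|_\Omega^2+\mathcal R_\Gamma(v-g)\big),
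\]
where $C_{\alpha,\beta}$ depends only on $\alpha$ and $\beta$. In particular, $|\Omega|^{-1}\|v-u\|^2_{H^1(\Omega)}\le C_{\alpha,\beta}\mathcal R_D(v)$ for the averaged SSBE loss
\begin{equation}\label{eq:RD}
 \mathcal R_D(v)=\frac{\ell^2}{|\Omega|}\|\mathcal Lv-f\|_\Omega^2
 +\frac\Theta{|\Gamma|}\big(\|v-g\|_\Gamma^2+\delta^2\|\nG(v-g)\|_\Gamma^2\big).
\end{equation}
\end{theorem}
\begin{proof}
Let $G=E(v-g)$ and $\phi=v-u-G\in H^1_0(\Omega)$. Since $\|\phi\|_\Omega\le\ell\|\nabla\phi\|_\Omega$ and $\ell\le1$,
\[
 \alpha\|\nabla\phi\|_\Omega^2\le\int_\Omega(\mathcal Lv-f)\phi-\mathfrak a(G,\phi)
 \le\big(\ell\|\mathcal Lv-f\|_\Omega+3\beta\|G\|_{H^1(\Omega)}\big)\|\nabla\phi\|_\Omega .
\]
Now use \eqref{eq:ext}.
\end{proof}

By Proposition~\ref{prop:lower}, the weight $\Theta$ of the $H^1(\Gamma)$ penalty is optimal in order on every family of domains with bounded distortion. On the cube, a weight of order $\sqrt d$ is thus both necessary and sufficient.

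\begin{theorem}[Parabolic stability]
Under Assumption~\ref{ass}, suppose that the error $\zeta=v-u\in L^2(0,1;H^1(\Omega))$ has residual $q=\partial_t\zeta+\mathcal L\zeta\in L^2(\Omega\times(0,1))$. Suppose also that its trace lies in $L^2(0,1;H^1(\Gamma))\cap H^1(0,1;L^2(\Gamma))$. Then
\[
 \sup_{0\le t\le1}\|\zeta\|_\Omega^2+\int_0^1\|\zeta\|_{H^1(\Omega)}^2\,dt
 \le C_{\alpha,\beta}\Big(\|\zeta(0)\|_\Omega^2+\int_0^1\big[\ell^2\|q\|_\Omega^2+\mathcal R_\Gamma(\zeta)+\ell\|\partial_t\zeta\|_\Gamma^2\big]dt\Big).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:L2}, $E$ extends to a bounded map from $L^2(\Gamma)$ to $L^2(\Omega)$. So $G=E(\zeta|_\Gamma)$ satisfies $\|\partial_tG\|_\Omega^2\le2\ell\|\partial_t\zeta\|_\Gamma^2$ and
\[
 \sup_t\|G\|_\Omega^2\le2\int_0^1\big(\|G\|_\Omega^2+\|\partial_tG\|_\Omega^2\big)dt .
\]
The function $\phi=\zeta-G$ belongs to $L^2(0,1;H^1_0)\cap H^1(0,1;H^{-1})$. Testing its equation with $\phi$ gives
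\[
 \frac12\frac d{dt}\|\phi\|_\Omega^2+\alpha\|\nabla\phi\|_\Omega^2
 \le\big(\ell\|q\|_\Omega+\ell\|\partial_tG\|_\Omega+3\beta\|G\|_{H^1(\Omega)}\big)\|\nabla\phi\|_\Omega .
\]
Apply Young's inequality, integrate in time, and use \eqref{eq:ext}.
\end{proof}

\begin{remark}
The parabolic statement in \cite{ZCLX} also includes $\int_0^1\|\partial_t\zeta\|_\Omega^2dt$ on the left. This term cannot be controlled by an $L^2$ initial penalty. For a normalized Dirichlet eigenfunction $\varphi_\lambda$ of a symmetric, time-independent $\mathcal L$, the error $e^{-\lambda t}\varphi_\lambda$ has a loss independent of $\lambda$, while this term grows like $\lambda/2$.
\end{remark}

\section{Error Analysis: A Priori Estimates}\label{sec:apriori}

We now combine stability with standard sampling arguments, under the Barron-type hypothesis of \cite{ZCLX}. Let $\mathcal L=-\Delta$ and $\Omega\subset B(0,1)$. Put $\sigma(t)=\max(t,0)^3/6$ and $\sigma_\omega(x)=\sigma(\omega\cdot(x,1))$ for $\omega\in\mathbb S^d$. Assume that $u=\int\sigma_\omega\,d\pi(\omega)$ for a signed measure $\pi$ of total variation at most $Q$. Let $\mathcal R_S$ be the loss \eqref{eq:RD} with its averages replaced by means over $n$ independent uniform points in $\Omega$ and $n$ on $\Gamma$.

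\begin{theorem}[A priori bound]
Let $\hat v$ be a measurable minimizer of $\mathcal R_S$ over the networks $\sum_{j=1}^Na_j\sigma_{\omega_j}$ with $\sum_j|a_j|\le Q$. Then
\[
 \mathbb E\,\frac1{|\Omega|}\|\hat v-u\|_{H^1(\Omega)}^2\le C\,\Theta\delta^2Q^2\Big(\frac1N+\frac1{\sqrt n}\Big).
\]
\end{theorem}
\begin{proof}
The quantity $\mathcal R_D(v)$ is a squared Hilbert seminorm of $v-u$. Since $\ell\le1$ and $\Theta\ge1/2$, each $\sigma_\omega$ has squared seminorm at most $C\Theta\delta^2$. Sampling $N$ neurons from $\pi$, as in \cite{Barron}, gives an admissible network $\tilde v$ with $\mathcal R_D(\tilde v)\le C\Theta\delta^2Q^2/N$.

For admissible $v$, the difference $v-u$ is the integral of $\sigma_\omega$ against a measure of total variation at most $2Q$. Each squared error in \eqref{eq:RD} is thus a double integral of one of the kernels
\[
 |\bar\omega|^2|\bar\omega'|^2\sigma''(p)\sigma''(p'),\qquad
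 \sigma(p)\sigma(p'),\qquad
 \sigma'(p)\sigma'(p')\big[\bar\omega\cdot\bar\omega'-(\bar\omega\cdot\nu)(\bar\omega'\cdot\nu)\big].
\]
Here $p=\omega\cdot(x,1)$, $p'=\omega'\cdot(x,1)$, and the bar denotes the first $d$ coordinates. Up to bounded coefficients, each kernel is a sum of at most two products of at most four bounded Lipschitz functions of the linear forms $p,p',\bar\omega\cdot\nu,\bar\omega'\cdot\nu$. Each class of linear forms has Rademacher complexity at most $\sqrt{2/n}$. The contraction principle \cite[Theorem 4.12]{LT} and the identity $4ab=(a+b)^2-(a-b)^2$ give complexity at most $C/\sqrt n$ for the kernels. By symmetrization,
\[
 \mathbb E\sup_v|\mathcal R_D(v)-\mathcal R_S(v)|\le C\Theta\delta^2Q^2/\sqrt n .
\]
Finally, $\mathcal R_D(\hat v)\le\mathcal R_D(\tilde v)+2\sup_v|\mathcal R_D(v)-\mathcal R_S(v)|$. Apply Theorem~\ref{thm:ell}.
\end{proof}

\section{Conclusion}

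On a convex domain, the stability constant of the tangential penalty is determined by the first Dirichlet eigenvalue and by a two-point inequality across the medial axis. The dimension plays no further role. This gives the optimal order of the boundary weight on balls, cubes and regular simplices, and a completed loss that is uniformly stable on all convex domains. We have not optimized the absolute constants, and the results do not address how a small loss is reached in training. Convexity enters through the concavity of $\rho$ and the curvature of $\Gamma$, so the perforated domains tested in \cite{ZCLX} would require a different argument.

\appendix
\section{Proof of the Pointwise Boundary Inequality}\label{app:point}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
We first prove the assertion for a smooth closed convex hypersurface $\Sigma$. Its Ricci curvature is nonnegative. The heat semigroup $\mathsf H_s=\exp(s\Delta_\Sigma)$ therefore satisfies, for $f\ge0$ and $p>1$,
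\begin{gather*}
 |\nabla\mathsf H_sg|\le\mathsf H_s|\nabla g|,\qquad
 (\mathsf H_sf(y'))^p\le\mathsf H_s(f^p)(y)\exp\frac{p\,d_\Sigma(y,y')^2}{4(p-1)s},\\
 \big\|\sup_{s>0}\mathsf H_sf\big\|_{L^p}\le C_p\|f\|_{L^p},
\end{gather*}
where $C_p$ depends only on $p$. These are Bakry's gradient estimate, Wang's Harnack inequality and the maximal theorem for symmetric Markov semigroups. See \cite{BGL}, or the summary in \cite[Section 2]{ABT}.

For $j\in\mathbb Z$ and $2^{j-1}<t\le2^j$, define
\[
 k(y,t)=k_j(y)=2^{1-j}|g-\mathsf H_{4^j}g|(y),\qquad
 h=\sup_jk_j+2\Big(\sup_{s>0}\mathsf H_s|\nabla g|^{3/2}\Big)^{2/3}.
\]
Suppose that $d_\Sigma(y,y')\le t$, and put $s=4^j\ge t^2$. Along a minimizing geodesic from $y$ to $y'$, the first two inequalities with $p=3/2$ give
\[
 |\nabla\mathsf H_sg|\le\exp(1/2)\big(\mathsf H_s|\nabla g|^{3/2}(y)\big)^{2/3}.
\]
At both endpoints $|g-\mathsf H_sg|\le tk_j$. This proves \eqref{eq:point}. For $\lambda\ge0$ we have $\sum_j4^{-j}(1-\exp(-4^j\lambda))^2\le C\lambda$. The spectral theorem therefore gives $\sum_j\|k_j\|_{L^2}^2\le C\|\nabla g\|_{L^2}^2$. Together with the maximal theorem for $p=4/3$, this proves \eqref{eq:hk}.

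Now let $\Omega$ be a polytope, and put $\tilde\rho=\min_i\rho_i$ on all of $\R^d$. Convolve $\tilde\rho$ with a nonnegative radial mollifier of radius $1/n$, and let $\Sigma_n$ be the zero set of the result. For large $n$ it is the smooth boundary of a convex subset of $\Omega$. Let $\Gamma_n$ be the set of $y\in\Gamma$ such that $\tilde\rho$ is affine on $B(y,2/n)$. These sets increase to a set of full measure, and $\Sigma_n$ coincides with $\Gamma$ near $\Gamma_n$.

The nearest-point projection maps $\Gamma$ onto $\Sigma_n$ and fixes $\Gamma_n$. Hence $d_{\Sigma_n}\le d_\Gamma$ on $\Gamma_n$, and $|\Sigma_n\setminus\Gamma_n|\to0$. In particular, $\|\nabla_{\Sigma_n}g\|_{L^2(\Sigma_n)}\to\|\nG g\|_\Gamma$.

Restrict the functions constructed on $\Sigma_n$ to $\Gamma_n$, and extend them by zero to $\Gamma$. The resulting pairs are bounded in $L^2(dy)\times L^2(dy\,dt/t)$. By Mazur's lemma, a sequence of convex combinations of their tails converges in norm and almost everywhere. Let $h,k$ be the pointwise upper limits of these combinations, and set them equal to $\infty$ outside $\bigcup_n\Gamma_n$. The inequalities \eqref{eq:point} and $k\le h$ survive convex combinations and upper limits. The bound \eqref{eq:hk} follows from the convergence in norm.
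\end{proof}

\section{Distortion of Model Domains}

\begin{lemma}\label{lem:dist}
The following bounds hold for every $d\ge2$.
\begin{enumerate}
\item If $B(0,r)\subset\Omega\subset B(0,R)$, then $\delta\le\pi R/r$.
\item A regular simplex has $\delta\le2$.
\item The unit ball of a norm invariant under sign changes and permutations of coordinates has $\delta<9$.
\item The flat boxes of Section~\ref{sec:fail} have $L\le\delta\le3L$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $|y-y'|\le r$, then $(\nu+\nu')\cdot y\ge r$, so $|\nu+\nu'|\ge r/R$. Lemma~\ref{lem:angle} gives $d_\Gamma(y,y')\le2(R/r)|y-y'|$. Otherwise, a planar section through $0,y,y'$ has perimeter at most $2\pi R$, and so $d_\Gamma(y,y')\le\pi R$.

(2) Distinct facet normals have inner product $-1/d\ge-1/2$. Apply Lemma~\ref{lem:angle}.

(3) Such a norm is nondecreasing in the modulus of each coordinate. It also does not decrease when a pair of coordinates $(a,b)$ is replaced by $(0,|a|+|b|)$. Let $y,y'\in\Gamma$. We may assume that $y$ has nonnegative coordinates. Put $\tilde y=(|y_i'|)_i$ and $I=\{i:y_i'<0\}$. Both $|y-\tilde y|$ and the Euclidean norm of the subvector $y'_I$ are at most $|y-y'|$. The points $y$ and $\tilde y$ have outer normals with nonnegative coordinates. Hence $d_\Gamma(y,\tilde y)\le\sqrt2|y-y'|$ by Lemma~\ref{lem:angle}.

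To go from $\tilde y$ to $y'$, split $I$ into three sets of size at most $\lfloor d/2\rfloor$ and treat them in turn. For one such set $I'$, give its indices distinct partners outside $I'$. Increase the modulus of the partner of each $i\in I'$ by $|y'_i|$, reverse the signs of the coordinates in $I'$, and restore the partners. These three segments avoid $\Omega$ and have total length $4|y'_{I'}|$. Summing over the three sets gives $\delta\le\sqrt2+4\sqrt3<9$.

(4) The centers of the facets $x_1=\pm1$ show that $\delta\ge L$. Points of these two facets can be joined through the facet $x_2=L$ with length at most $|y-y'|+4L$. Points of any other two opposite facets can be joined through $x_1=1$ with length at most $|y-y'|+4$. In both cases $|y-y'|\ge2$. Lemma~\ref{lem:angle} covers the remaining pairs.
\end{proof}

\end{document}
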